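# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR NEURAL NETWORKS NO WIDER THAN THEIR INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neural network with a continuous, monotonic activation function and width at most the input dimension attains its maximum over a compact set on the boundary of that set. We give a two-paragraph proof of this known maximum principle. In a layer that is no wider than its input, each neuron comes with a direction in which all other neurons are constant, and it suffices to apply the intermediate value theorem in this direction. The proof requires no invariance of domain, no approximation by injective networks, and no separate treatment of singular weights or flat parts of the activation function. We also shorten the proof of a companion result on the exact fit of two classes.

## 1 INTRODUCTION

How wide a deep network must be in order to approximate every continuous function is a basic question about expressiveness. For uniform approximation with the usual monotonic activation functions, the width has to exceed the input dimension (Hanin & Sellke, 2017; Johnson, 2018; Beise et al., 2021). The paper *Expressiveness of neural networks having width equal or below the input dimension* (Anonymous, n.d.), called the source paper below, traces this obstruction to a maximum principle. The purpose of this note is to prove that principle, in full generality, by a simpler argument.

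We use the following notation. The closure and the boundary of $D\subset\mathbb R^n$ are $\overline D$ and $\partial D$. For a mapping $A$, the expression $\partial A(D)$ means the boundary of the set $A(D)$. We write $x^{(i)}$ for the $i$-th component of $x$, and $[p,q]$ for the closed segment from $p$ to $q$, which may be a single point. Cubes are axis-parallel. Monotonic means non-decreasing or non-increasing.

A network function of depth $L$ with activation function $\sigma:\mathbb R\to\mathbb R$ is a composition

$$F=A_L\circ\dots\circ A_1,\qquad A_j(x)=\sigma(W_jx+b_j)\ \text{ for } j<L,\qquad A_L(x)=W_Lx+b_L. \tag{1}$$

Here $W_j\in\mathbb R^{n_j\times n_{j-1}}$, $b_j\in\mathbb R^{n_j}$, and $\sigma$ acts on each component. The set $\mathcal{NN}_\sigma(m,L)$ consists of all such $F:\mathbb R^{n_0}\to\mathbb R$ with $n_1,\dots,n_L\le m$. The union over all depths is $\mathcal{NN}_\sigma(m)$.

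## 2 RELATED WORK

The maximum principle is easy when every hidden layer is a homeomorphism onto an open set. The work lies in the two ways this can fail: $\sigma$ may be constant on intervals, and a weight matrix may be singular. We know of three earlier ways to handle them.

The source paper (Theorem 1 and Proposition 1 there) sets the singular matrices aside and applies Brouwer's invariance of domain. It then examines the bounded and unbounded intervals on which $\sigma$ is constant, in order to follow a point backwards through the layers.

Beise & Dias Da Cruz (2020) prove $\partial\sigma(D)\subset\sigma(\partial D)$ for bounded $D$ by a homotopy through homeomorphisms and a limit argument. They carry this inclusion through the layers up to the first singular matrix, where they move to the boundary along a kernel vector. The maximum principle is Theorem 11 in an earlier version of their preprint.

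The shortest earlier route that we know is the perturbation method of Johnson (2018); see also Beise et al. (2021) and, for all continuous monotonic activation functions, Chu & Weinkove (2026, Lemma 5.1). Applied to the maximum principle, it runs as follows. One pads the layers, replaces $\sigma$ by $\sigma\pm t\,\mathrm{id}$ and each hidden $W_j$ by $W_j+tI$, and makes the output row non-zero. A determinant argument gives invertibility for small $t>0$. One then checks that the new networks are open mappings and converge uniformly on compact sets, and passes to the limit. Ren & Lim (2026) obtain related obstructions from linking numbers.

We take the boundary inclusion, and its propagation through the layers, from Beise & Dias Da Cruz. Such inclusions also belong to the classical theory of quasi-open mappings (Titus & Young, 1962). Padding with zero weights is used by Johnson. Directions in which a single neuron varies occur in the source paper's treatment of flat parts, and as dual bases in the geometry of ReLU layers (Vallin et al., 2023). This note contributes the following.

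1. We show that one such direction proves the boundary inclusion for a whole layer, whatever its rank and whatever the flat parts of $\sigma$. We have not found this argument in the literature. It works with the given network alone and uses none of the results cited above.

2. We replace the proof of the source paper's exact-fit theorem by an explicit formula, which also saves one layer.

## 3 MAXIMUM PRINCIPLE

The following is Theorem 1 of the source paper.

**Theorem 1** (Maximum Principle). *Suppose that $\sigma$ is continuous and monotonic, $F\in\mathcal{NN}_\sigma(n_0)$, and $M\subset\mathbb R^{n_0}$ is compact and non-empty. Then $F(p)=\max_{x\in M}F(x)$ for some $p\in\partial M$.*

As in the source paper, this rules out universal approximation on sets that surround one of their own points.

**Corollary 1.** *Let $\sigma$ be as above, let $D\subset\mathbb R^{n_0}$ be bounded and open, and let $M$ be a compact set containing $\partial D$ and a point $c\in D$. Then some continuous $f:M\to\mathbb R$ satisfies $\max_M|f-F|\ge 1/2$ for all $F\in\mathcal{NN}_\sigma(n_0)$.*

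Indeed, take $f(x)=\operatorname{dist}(x,\partial D)/\operatorname{dist}(c,\partial D)$. Theorem 1, applied to $\overline D$, gives $p\in\partial\overline D\subset\partial D$ with $F(p)\ge F(c)$, whereas $f(p)=0$ and $f(c)=1$.

Theorem 1 rests on the following property of a single layer.

**Proposition 1.** *Let $A(x)=\sigma(Wx+b)$, where $\sigma$ is continuous and monotonic, $W\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $m\le n$. Then*

$$\partial A(M)\subset A(\partial M)\quad\text{for every compact } M\subset\mathbb R^n. \tag{2}$$

*Proof.* Suppose not. Since $A(\partial M)$ is compact, some open cube $Q$ around a point of $\partial A(M)$ misses $A(\partial M)$. This cube contains a point in $A(M)$ and a point outside $A(M)$. Passing from one to the other one coordinate at a time, we find
$$y=A(x)\in Q\ \text{ with } x\in M,\qquad z\in Q\setminus A(M),$$
that differ in a single coordinate, say the $i$-th. The other $m-1<n$ rows of $W$ are all orthogonal to some $v\ne0$. Let $[p,q]$ be the maximal segment in $M$ through $x$ in direction $v$; its endpoints lie in $\partial M$. Along it, only the $i$-th component of $A$ can vary, and it does so continuously and monotonically. Hence $A([p,q])$ is the segment $[A(p),A(q)]$ and lies on the line through $y$ and $z$. It contains $y$ but not $z$, so $A(p)$ or $A(q)$ lies in $[y,z]\subset Q$. This contradicts the choice of $Q$. $\square$

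*Proof.* (Theorem 1) Adding neurons with zero incoming and outgoing weights, we may assume that all hidden layers have width $n_0$. Then Proposition 1 applies to every $A_j$ in (1), with the identity as activation function for $A_L$. Property (2) passes from continuous mappings $A,B$ to their composition, because $A(M)$ is compact and hence
$$\partial B(A(M))\subset B(\partial A(M))\subset B(A(\partial M)).$$
Therefore $\max F(M)\in\partial F(M)\subset F(\partial M)$. $\square$

The proof never asks whether $W$ is singular or $\sigma$ is flat. Either can make $[A(p),A(q)]$ a single point, and the argument reads the same. Nor does it matter whether $\sigma$ increases or decreases.

The same two paragraphs also give $\partial F(M)\subset F(\partial M)$ for networks with up to $n_0$ outputs, even if every neuron has its own continuous, monotonic activation function.

## 4 APPROXIMATION PROPERTIES ON SUBSETS

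The source paper complements the maximum principle with a positive result, its Theorem 2, which is proved there for depth 4. We keep the first layer of that construction and replace the remaining hidden layers by one neuron. For a related result with a simplex in place of the sector and width $n_0+1$, see Muñoz Ewald (2025, Theorem 3.3).

**Theorem 2.** *Let $V\in\mathbb R^{n_0\times n_0}$ be invertible, $c\in\mathbb R^{n_0}$, and*
$$S=\{c+V\lambda:\ \lambda^{(j)}>0\text{ for all } j\}.$$
*Let $K_1\subset S$ and $K_2\subset\mathbb R^{n_0}\setminus\overline S$ be compact, and let $a_1,a_2\in\mathbb R$. For every $L\ge3$, some $F\in\mathcal{NN}_{\mathrm{ReLU}}(n_0,L)$ equals $a_1$ on $K_1$ and $a_2$ on $K_2$, where $\mathrm{ReLU}(t)=\max\{t,0\}$.*

*Proof.* The continuous function
$$g(x)=\sum_{j=1}^{n_0}\mathrm{ReLU}\Big(\big(V^{-1}(c-x)\big)^{(j)}\Big)$$
vanishes on $\overline S$ and is positive elsewhere. By compactness, $g\ge\delta$ on $K_2$ for some $\delta>0$. Then
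$$F(x)=a_2+(a_1-a_2)\,\mathrm{ReLU}\big(1-g(x)/\delta\big)$$
has depth 3 and takes the required values. Repeating the outer ReLU increases the depth without changing $F$. $\square$

## 5 CONCLUSION

Beyond elementary compactness, the maximum principle needs two facts: fewer than $n$ homogeneous linear equations in $n$ unknowns have a non-zero solution, and a continuous monotonic function maps a compact interval onto the interval between its endpoint values. The first is where the width bound enters, and the second is where monotonicity enters. Together they treat invertible layers, singular layers and the output layer by one argument, so the case distinctions and limit processes of the earlier proofs are unnecessary.

## REFERENCES

Anonymous. Expressiveness of neural networks having width equal or below the input dimension. Manuscript, n.d.

H.-P. Beise and S. Dias Da Cruz. Topological properties of basins of attraction of width bounded autoencoders. arXiv:2011.04923, 2020. Earlier version titled *Topological properties of basins of attraction and expressiveness of width bounded neural networks*.

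H.-P. Beise, S. Dias Da Cruz, and U. Schröder. On decision regions of narrow deep neural networks. *Neural Networks*, 2021. arXiv:1807.01194.

B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

J. Johnson. Deep, skinny neural networks are not universal approximators. arXiv:1810.00393, 2018.

P. Muñoz Ewald. Explicit neural network classifiers for non-separable data. arXiv:2504.18710, 2025.

J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.

C. J. Titus and G. S. Young. The extension of interiority, with some applications. *Transactions of the American Mathematical Society*, 103:329–340, 1962.

J. Vallin, K. Larsson, and M. G. Larson. The geometric structure of fully-connected ReLU layers. arXiv:2310.03482, 2023.
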